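# Exact Tail Exponents for Strongly Convex Stochastic Programs in Hilbert Spaces under Finite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how reliably the solution to a convex composite stochastic program in a separable Hilbert space can be estimated from $N$ independent samples of its integrand. Each realization has an observed strong convexity parameter, which may be random and may vanish. Its distribution $\nu$ is known and has a finite, positive mean. We assume that the subgradient at the solution has variance at most $\sigma^2$, and we require neither smoothness nor compactness. The minimax probability of an error of at least $r\sigma$ is $\exp(-(1+o(1))NI_\nu(r))$ as $N$ and $NI_\nu(r)$ tend to infinity, where $I_\nu(r)$ is given by a minimization over two real variables. For a constant parameter $\alpha$, we have $I_\nu(r)=\frac12\ln(1+\alpha^2r^2)$. Our bounds are non-asymptotic. The estimator averages proximal points in hyperbolic space and depends on $r$, but not on $\sigma$.

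## 1 Introduction

We consider the stochastic program

$$\min_{u\in U}\ \{\,f(u)=\mathbb E[J(u,\xi)]+\Psi(u)\,\},\tag{1}$$

where $U$ is a real, separable Hilbert space and $\Psi$ is proper, convex and lower semicontinuous. Its solution $u^*$ is to be estimated from independent copies $\xi^1,\dots,\xi^N$ of $\xi$.

Milz [11] analyzes the solution $u_N^*$ to the sample average approximation (SAA) of (1) when every $J(\cdot,\xi)$ is differentiable and $\alpha$-strongly convex. A distinctive feature of his analysis is that the noise is restricted only at the solution, through
$$Z=\nabla_uJ(u^*,\xi)-\mathbb E[\nabla_uJ(u^*,\xi)].$$
If $\mathbb E\|Z\|^2\le\sigma^2$, he bounds the mean square error by $\sigma^2/(\alpha^2N)$. If

$$\mathbb E\exp(\|Z\|^2/\tau^2)\le \mathrm e,\tag{2}$$

he proves

$$\mathrm{Prob}(\|u_N^*-u^*\|\ge\varepsilon)\le2\exp\big(-N\alpha^2\varepsilon^2/(3\tau^2)\big).\tag{3}$$

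He also identifies three limitations. His lower bound for SAA differs from the exponent in (3) by a factor of about $4.7$. Condition (2) fails for a control problem with a log-normal diffusion coefficient. Finally, a common parameter $\alpha$ for all realizations is restrictive.

We determine the best exponent that any estimator can attain once the last two restrictions are removed. Suppose that $\mathbb E\|Z\|^2\le\sigma^2$ and that $J(\cdot,\xi)$ is strongly convex with an observed parameter $a(\xi)\ge0$. Let $a=a(\xi)$ have a known distribution $\nu$ with mean $\bar a\in(0,\infty)$. For $r>0$, we define

$$\varrho_\nu(r)=\frac12\min_{b_0,b_1\ge0}\Big\{b_0^2+\frac{b_1^2}{r^2}+\mathbb E[\chi(b_0+b_1a)]\Big\},\qquad 
\chi(w)=\begin{cases}2-w^2,&w\le1,\\ w^{-2},&w\ge1,\end{cases}\tag{4}$$

and we put $I_\nu(r)=-\ln\varrho_\nu(r)$ and $L=NI_\nu(r)$.

Our main result consists of two bounds. We construct an estimator $\tilde u$, which does not use $\sigma$, such that

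$$\mathrm{Prob}(\|\tilde u-u^*\|\ge r\sigma)\le\exp\big(-L+6\sqrt L\big).\tag{5}$$

Conversely, we construct a quadratic integrand and two admissible distributions of $\xi$ such that every estimator $\hat u$ satisfies, for one of them,

$$\mathrm{Prob}(\|\hat u-u^*\|\ge r\sigma)\ge\tfrac12\exp\big(-L-\sqrt{2L}-L/\sqrt N\big).\tag{6}$$

The logarithm of the minimax error probability is therefore $-(1+o(1))L$ as $N,L\to\infty$, uniformly in $\nu$, $r$ and $U$. At the level of the exponent, infinite dimension, constraints, nonsmoothness, arbitrary noise away from $u^*$, and ignorance of $\sigma$ cost nothing.

The exponent is explicit in two basic cases:

$$\varrho_\nu(r)=\frac1{\sqrt{1+\alpha^2r^2}}\ \text{ if }\nu=\delta_\alpha,\qquad
\varrho_\nu(r)=1-p+\frac p{\sqrt{1+p\alpha^2r^2}}\ \text{ if }\nu=(1-p)\delta_0+p\delta_\alpha.\tag{7}$$

In the second case, a realization is merely convex with probability $1-p$. The first case is the setting of [11]. There, for each $N$ and $\delta\in(0,1)$, a suitable choice of $r$ in (5) gives, with probability at least $1-\delta$,

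$$\|\tilde u-u^*\|<\frac\sigma\alpha\sqrt{\mathrm e^{2L/N}-1},\qquad L=\big(3+\sqrt{9+\ln(1/\delta)}\big)^2.\tag{8}$$

If $\delta\to0$ and $\ln(1/\delta)/N\to0$, this radius is asymptotic to $(\sigma/\alpha)\sqrt{2\ln(1/\delta)/N}$. In comparison with (3), $\tau$ is replaced by $\sigma$ and the constant $3$ by $2$. We also show that no estimator attains a constant below $2$, even under (2). The estimator has to differ from SAA: sample means are SAA solutions, and their worst-case tails under a variance bound are polynomial [3].

For $\nu=\delta_\alpha$ and $N\gtrsim\ln(1/\delta)$, the order $(\sigma/\alpha)\sqrt{\ln(1/\delta)/N}$ is known. It follows by combining the mean square bound in [11] with a median of independent SAA solutions. This idea is due to Nemirovsky and Yudin and is developed in [4, 7, 12]. It loses constant factors in the exponent. Recent work establishes high-probability rates for heavy-tailed nonsmooth convex optimization [20] and an optimal failure exponent for a stochastic subgradient method [18]. These results concern optimality gaps in first-order oracle models.

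Sharp constants have mainly been studied for mean estimation, which is the case $J(u,\xi)=\frac12\|u-\xi\|^2$, $\Psi=0$. On the real line, Catoni [3] attains the constant $\sqrt2$ with known variance, and Lee and Valiant [9] attain it with unknown variance. Lower bounds are given in [3, 5]. The work closest to ours is that of van Parys and Zwart [19], who study optimal error exponents for scalar means over moment classes. In $\mathbb R^d$, combining scalar estimators loses Jung's factor $\sqrt{2d/(d+1)}$. Gupta, Hopkins, and Price [6] reduce this loss under a bound on the covariance's operator norm, which defines a different class from ours. We are not aware of a published result giving the optimal exponent, or the optimal leading constant, for the solutions to (1) under finite variance.

Section 2 collects properties of (4) and of a mean in hyperbolic space. Section 3 bounds products of random quadratic functions. We prove (5) in Section 4 and (6) in Section 5. Section 6 treats linear-quadratic control, and Section 7 discusses limitations.

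## 2 Notation and Preliminaries

The space $U\neq\{0\}$ has inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. We write $x_+=\max\{x,0\}$ for $x\in\mathbb R$, and $\operatorname{sgn}v=v/\|v\|$ for $v\in U$, with $\operatorname{sgn}0=0$. A function $g$ is $a$-strongly convex, where $a\ge0$, if $g-(a/2)\|\cdot\|^2$ is convex. The convex subdifferential is denoted by $\partial$.

We use one fact on measurability. Let $g(u,\omega)$ be a Carathéodory function that is strongly convex in $u$ with a fixed positive parameter. Then the minimizer of $g(\cdot,\omega)+\Psi$ is measurable in $\omega$. To see this, choose points $u_l$ such that the pairs $(u_l,\Psi(u_l))$ are dense in the graph of $\Psi$. The first $u_l$ that is $1/k$-optimal is measurable in $\omega$, and it converges to the minimizer as $k\to\infty$.

### 2.1 The Rate Function

Throughout, $\nu$ is a distribution on $[0,\infty)$ with mean $\bar a\in(0,\infty)$. Given $r>0$, we write $\varrho=\varrho_\nu(r)$, fix a minimizer $(b_0,b_1)$ in (4), and define

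$$w=b_0+b_1a,\qquad m=\min\{1,w^{-2}\},\qquad n=b_0^2+(1-w^2)_+,\qquad\lambda=\frac{b_1^2}{r^2\varrho}.\tag{9}$$

Thus $w$, $m$ and $n$ are functions of $a$, and $\lambda$ is a number.

**Lemma 1.** *The following statements hold.*

*(a) The minimum in (4) is attained and $0<\varrho<1$. Each minimizer satisfies $0<b_0\le1$, $b_1>0$, and*
$$\mathbb E[m^2w]=b_0,\qquad\mathbb E[m^2w^2]=b_0^2+b_1^2/r^2.\tag{10}$$

*(b) We have $m,n\in(0,1]$, $\mathbb Em=\varrho$, $\mathbb En=(1-\lambda)\varrho$, $0<\lambda<1$, and $\lambda\varrho\le2(1-\varrho)$.*

*(c) For each $\gamma>0$, we have $(1-3\gamma/2)I_\nu(r)\le I_\nu(r/\sqrt{1+\gamma})\le I_\nu(r)$.*

*(d) The formulas (7) hold for $\alpha>0$ and $p\in(0,1]$. Moreover, $I_\nu(r)/r^2\to\bar a^2/2$ as $r\to0$.*

*Proof.* (a) Let $g(b_0,b_1)$ be the expression in braces in (4). The derivative $\chi'(w)=-2m^2w$ is continuous and takes values in $[-2,0]$. It is negative for $w>0$. Since $\bar a<\infty$, the function $g$ is continuously differentiable. It is also positive and coercive, so its minimum is attained and is positive.

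We have $g(1,0)=2$ and $\partial_{b_1}g(1,0)=-2\bar a<0$. Hence $\varrho<1$. Since $g(0,0)=2$, a minimizer is nonzero, and therefore $aw>0$ with positive probability. If one of its coordinates were zero, the corresponding partial derivative would be negative. Thus $b_0,b_1>0$, and stationarity gives
$$b_0=\mathbb E[m^2w]\le1,\qquad b_1/r^2=\mathbb E[m^2wa].$$
Multiplying these equations by $b_0$ and $b_1$ and adding them yields (10).

(b) The inequalities $w\ge b_0$ and $0<b_0\le1$ give $m,n\in(0,1]$. We have the pointwise identities
$$m^2w^2+\chi(w)=2m,\qquad m^2w^2+(1-w^2)_+=m.$$
Together with (10), they give $\mathbb Em=\varrho$ and $\mathbb En=\varrho-b_1^2/r^2=(1-\lambda)\varrho$. In particular, $0<\lambda<1$.

By (10), we also have
$$\lambda\varrho=\mathbb E[m^2w(w-b_0-1)+b_0].$$
For $w\le1$, the integrand equals $(w-1)(w-b_0)\le0$. For $w>1$, it equals
$$w^{-2}-w^{-3}+b_0(1-w^{-3})\le1+w^{-2}-2w^{-3}\le2(1-w^{-2}),$$
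where we used the arithmetic-geometric mean inequality $3w^{-2}\le1+2w^{-3}$. In both cases the integrand is at most $2(1-m)$.

(c) The second inequality is immediate from (4). Inserting $(b_0,b_1)$ into the problem for $r/\sqrt{1+\gamma}$ gives
$$\varrho_\nu(r/\sqrt{1+\gamma})\le\varrho\,(1+\gamma\lambda/2).$$
By (b), $\lambda\le\min\{1,2(1-\varrho)/\varrho\}\le3(1-\varrho)\le3I_\nu(r)$. Taking logarithms proves the first inequality.

(d) Let $\nu=\delta_\alpha$ and $R=(1+\alpha^2r^2)^{1/2}$. For fixed $w$, the minimum of $b_0^2+b_1^2/r^2$ is $w^2/R^2$, and it is attained when $b_1=\alpha r^2b_0$. The function $w^2/R^2+\chi(w)$ has its minimum $2/R$ at $w^2=R$. This proves the first formula in (7).

For the second formula, part (a) allows us to restrict to $b_0\le1$. Then
$$g=2(1-p)+p\big[b_0^2+b_1^2/(pr^2)+\chi(b_0+b_1\alpha)\big],$$
and the first formula applies with $\sqrt p\,r$ in place of $r$.

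For general $\nu$, we have $\chi(w)\ge\chi(b_0)-2b_1a$ and $b_0^2+\chi(b_0)\ge2$. Hence $2\varrho\ge2-\bar a^2r^2$. On the other hand, dominated convergence gives $g(1,\bar ar^2)=2-\bar a^2r^2+o(r^2)$. ∎

### 2.2 A Mean in Hyperbolic Space

Let $\mathbb H=U\times(0,\infty)$. For $z=(c,h)\in\mathbb H$ and $u\in U$, we define

$$B_u(z)=\frac{h^2+\|c-u\|^2}{h}.$$

Given $z=(c,h)$, $z'=(c',h')$ with $z\ne z'$, and $\theta\in[0,1]$, we define $\ell>0$ and $x,y\ge0$ by

$$\cosh\ell=\frac{h^2+h'^2+\|c-c'\|^2}{2hh'},\qquad x=\frac{\sinh((1-\theta)\ell)}{\sinh\ell},\qquad y=\frac{\sinh(\theta\ell)}{\sinh\ell}.$$

We then set

$$z\,\#_\theta\,z'=\frac1S\Big(\frac xh\,c+\frac y{h'}\,c',\ 1\Big),\qquad S=\frac xh+\frac y{h'},$$

and $z\,\#_\theta\,z=z$. The mean $\mathsf M(z_1,\dots,z_N)$ is the last term of the recursion $\bar z_1=z_1$, $\bar z_i=\bar z_{i-1}\,\#_{1/i}\,z_i$.

This is Sturm's inductive mean [17] in the upper half-space model of hyperbolic space, and $\ln B_u$ is a Busemann function. The next lemma expresses the classical convexity of such functions [2]. We include a direct proof.

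**Lemma 2.** *For all $z_1,\dots,z_N\in\mathbb H$ and $u\in U$,*
$$B_u(\mathsf M(z_1,\dots,z_N))^N\le\prod_{i=1}^NB_u(z_i).$$

*Proof.* Let $z\ne z'$, $B=B_u(z)$ and $B'=B_u(z')$. By induction, it suffices to show that $B_u(z\,\#_\theta\,z')\le B^{1-\theta}B'^{\,\theta}$.

Let $c''$ be the first component of $z\,\#_\theta\,z'$. Completing the square gives
$$xB+yB'=S\|c''-u\|^2+(x^2+y^2+2xy\cosh\ell)/S.$$
The addition formulas give $x^2+y^2+2xy\cosh\ell=1$. Hence
$$B_u(z\,\#_\theta\,z')=xB+yB'=P\mathrm e^{\theta\ell}+Q\mathrm e^{-\theta\ell},\qquad P=\frac{B'-\mathrm e^{-\ell}B}{2\sinh\ell},\quad Q=\frac{\mathrm e^{\ell}B-B'}{2\sinh\ell}.$$

We claim that $P,Q\ge0$. Let $v=(c-u,h)$ and $v'=(c'-u,h')$ in $U\times\mathbb R$. The last coordinate of $v/\|v\|^2$ is $1/B$, so
$$\Big(\frac1B-\frac1{B'}\Big)^2\le\Big\|\frac v{\|v\|^2}-\frac{v'}{\|v'\|^2}\Big\|^2=\frac{\|v-v'\|^2}{hh'BB'}=\frac{2\cosh\ell-2}{BB'}.$$
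Thus $B/B'+B'/B\le2\cosh\ell$, which proves the claim. Hölder's inequality now yields
$$P\mathrm e^{\theta\ell}+Q\mathrm e^{-\theta\ell}\le(P+Q)^{1-\theta}(P\mathrm e^\ell+Q\mathrm e^{-\ell})^\theta=B^{1-\theta}B'^{\,\theta}.\qquad∎$$

## 3 Uniform Bounds for Products of Random Quadratic Functions

Our analysis rests on a bound for products, which replaces the tail bound for sums used in [11]. Let $(a_i,Z_i)$, $i=1,\dots,N$, be independent, identically distributed elements of $[0,\infty)\times U$. We assume that $a_i\sim\nu$, $\mathbb EZ_i=0$, and $\mathbb E\|Z_i\|^2\le\sigma^2$ for some $\sigma>0$. The variables $a_i$ and $Z_i$ may depend on each other.

Let $w_i,m_i,n_i$ be given by (9) with $a=a_i$. For $h>0$, $d\in U$ and $\mu>0$, we define

$$\begin{aligned}q_i(h,d)&=m_ih^2+(1-w_i^2)_+\|d\|^2+\|b_0d-b_1Z_i\|^2,\\
\bar q(h,d)&=\varrho h^2+(1-\lambda)\varrho\|d\|^2+(1+3/\mu)b_1^2\sigma^2.\end{aligned}\tag{11}$$

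Lemma 1 gives $\mathbb Eq_i\le\bar q$ at each point. The additional term $3/\mu$ allows us to take a supremum inside the expectation.

**Proposition 1.** *With $L=NI_\nu(r)$, we have*
$$\mathbb E\Big[\sup_{h>0,\,d\in U}\ \prod_{i=1}^N\frac{q_i(h,d)}{\bar q(h,d)}\Big]\le(4L+1)(\mu+3)\,\mathrm e^{\mu+2}.$$

We first treat the supremum over the direction of $d$. The proof uses a follow-the-regularized-leader potential. See [14] for the logarithmic loss on a Hilbert ball, and [15] for the passage from regret bounds to tail bounds. All suprema below are measurable, being suprema of continuous functions over separable sets.

**Lemma 3.** *Let $\beta\ge0$, and let $(A_i,Y_i)$ be independent, identically distributed elements of $\mathbb R\times U$. Suppose that $A_i\ge\beta^2$, $\mathbb EA_i<\infty$, $\mathbb EY_i=0$ and $\mathbb E\|Y_i\|^2<\infty$. Define $g_i(v)=A_i-2\beta(v,Y_i)+\|Y_i\|^2$. Then, for each $\mu>0$,*
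$$\mathbb E\Big[\sup_{\|v\|\le1}\prod_{i=1}^Ng_i(v)\Big]\le\mathrm e^\mu\big(\mathbb EA_1+(1+2/\mu)\mathbb E\|Y_1\|^2\big)^N.$$

*Proof.* We may assume that $A_i>\beta^2$, by adding a constant to $A_i$ and letting it tend to zero.

For $\|v\|\le1$, let $\phi(v)=(1-\|v\|^2)^{1/2}$. Then $\tilde v=(v,\phi(v))$ is a unit vector in $U\times\mathbb R$. If $Y_i=0$, the function $g_i$ is constant. Otherwise,
$$g_i(v)=A_i-\beta^2+\big\|\,\|Y_i\|\tilde v-\beta(\operatorname{sgn}Y_i,0)\big\|^2.$$
In both cases $g_i\ge A_i-\beta^2>0$, and for all $v,y$ in the unit ball,
$$\sqrt{g_i(v)}\le\sqrt{g_i(y)}+\|Y_i\|\,\|\tilde v-\tilde y\|.$$
The Cauchy–Schwarz inequality and $1+s\le\mathrm e^s$ give
$$g_i(v)\le\big(g_i(y)+2\|Y_i\|^2/\mu\big)\exp\big(\mu\|\tilde v-\tilde y\|^2/2\big).\tag{12}$$

Define $G_k=\mu\phi+\sum_{i\le k}\ln g_i$ and $\Phi_k=\sup_{\|v\|\le1}\exp G_k(v)$. Fix the first $k$ samples. The function $G_k$ is concave and continuous, so it has a maximizer $y$ on the unit ball. The functions $\ln g_i$ are Lipschitz there, while $\phi$ has infinite inward slope at the boundary. Hence $\|y\|<1$ and $\nabla G_k(y)=0$. Since each $\ln g_i$ is concave,
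$$G_k(v)-G_k(y)\le\mu\big[\phi(v)-\phi(y)-(\nabla\phi(y),v-y)\big]=-\frac{\mu\|\tilde v-\tilde y\|^2}{2\phi(y)}\le-\frac\mu2\|\tilde v-\tilde y\|^2.$$
Combined with (12), this yields
$$\Phi_{k+1}\le\Phi_k\big(g_{k+1}(y)+2\|Y_{k+1}\|^2/\mu\big).$$
Integrating first over $(A_{k+1},Y_{k+1})$, we obtain
$$\mathbb E\Phi_{k+1}\le\big(\mathbb EA_1+(1+2/\mu)\mathbb E\|Y_1\|^2\big)\,\mathbb E\Phi_k.$$
The assertion follows from $\Phi_0=\mathrm e^\mu$ and $\phi\ge0$. ∎

*Proof of Proposition 1.* We define
$$\bar n=(1-\lambda)\varrho,\quad s^2=(1+3/\mu)b_1^2\sigma^2,\quad m_i'=m_i/\varrho,\quad n_i'=n_i/\bar n,\quad\zeta_i=b_1Z_i/s.$$
Then $\mathbb Em_i'=\mathbb En_i'=1$ and $\mathbb E\|\zeta_i\|^2\le\mu/(\mu+3)$. The point $x=(\varrho h^2,\bar n\|d\|^2,s^2)/\bar q(h,d)$ lies in the standard simplex of $\mathbb R^3$, and
$$\frac{q_i(h,d)}{\bar q(h,d)}=x_1m_i'+x_2n_i'-2b_0\sqrt{x_2x_3/\bar n}\,(\operatorname{sgn}d,\zeta_i)+x_3\|\zeta_i\|^2.\tag{13}$$

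Let $M=\lceil4L\rceil$. We cover the simplex by its subsets
$$C_{lj}=\Big\{x:\ \tfrac{l-1}M\le x_2\le\tfrac lM,\ \ \tfrac{j-1}N\le x_3\le\tfrac jN\Big\},\qquad1\le l\le M,\quad1\le j\le N.$$
Fix a nonempty cell $C=C_{lj}$ and define
$$A_i=\max_{x\in C}\,(x_1m_i'+x_2n_i'),\qquad\beta^2=\frac{b_0^2}{\bar n}\max_{x\in C}x_2,\qquad Y_i=\sqrt{j/N}\,\zeta_i.$$
Since $n_i\ge b_0^2$, we have $A_i\ge\beta^2$. If $x\in C$, the inner product term in (13) equals $-2\beta(v,Y_i)$ for a multiple $v$ of $\operatorname{sgn}d$ with $\|v\|\le1$. This $v$ does not depend on $i$, and (13) is at most $g_i(v)$.

Next we bound $\mathbb EA_i$. From $x_1m_i'+x_2n_i'=(1-x_3)m_i'+x_2(n_i'-m_i')$, we get
$$A_i\le\Big(1-\frac{j-1}N\Big)m_i'+\frac{l-1}M(n_i'-m_i')+\frac1M(n_i'-m_i')_+.$$
Moreover, $\min\{m_i',n_i'\}\ge\min\{m_i,n_i\}\ge m_i+n_i-1$. Lemma 1(b) therefore gives
$$\mathbb E(n_i'-m_i')_+=1-\mathbb E\min\{m_i',n_i'\}\le2(1-\varrho)+\lambda\varrho\le4(1-\varrho)\le4L/N.$$
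Hence $\mathbb EA_i\le1+(2-j)/N$, and
$$\mathbb EA_i+\Big(1+\frac2\mu\Big)\mathbb E\|Y_i\|^2\le1+\frac1N\Big(2-\frac j{\mu+3}\Big).$$
By Lemma 3, the expected supremum over all $(h,d)$ with $x\in C$ is at most $\exp(\mu+2-j/(\mu+3))$. We sum over $l$ and $j$, using $M\le4L+1$ and $\sum_{j\ge1}\mathrm e^{-j/(\mu+3)}\le\mu+3$. ∎

## 4 Exponential Tail Bounds under Finite Variance

### 4.1 Assumptions and the Estimator

The random element $\xi$ takes values in a complete, separable metric space $\Xi$. The first assumption concerns the known problem data.

**Assumption 1.**

(a) The space $U$ is a real, separable Hilbert space, and $\Psi:U\to\mathbb R\cup\{\infty\}$ is proper, convex and lower semicontinuous.

(b) The integrand $J:U\times\Xi\to\mathbb R$ is a Carathéodory function. The map $a:\Xi\to[0,\infty)$ is measurable, and $J(\cdot,\xi)$ is $a(\xi)$-strongly convex for every $\xi\in\Xi$.

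The second assumption concerns the distribution of $\xi$.

**Assumption 2.**

(a) The variable $a(\xi)$ has distribution $\nu$, with mean $\bar a\in(0,\infty)$.

(b) The point $u^*$ solves (1). There exist $\sigma>0$ and a measurable map $Z:\Xi\to U$ such that
$$Z(\xi)\in\partial\big(J(\cdot,\xi)+\Psi\big)(u^*)\ \text{ for all }\xi\in\Xi,\qquad\mathbb EZ(\xi)=0,\qquad\mathbb E\|Z(\xi)\|^2\le\sigma^2.$$

These conditions follow from Assumptions 1 and 2(a) in [11]. We take $a\equiv\alpha$ and $Z(\xi)=\nabla_uJ(u^*,\xi)-\nabla F(u^*)$, where $F=\mathbb E[J(\cdot,\xi)]$. Optimality gives $-\nabla F(u^*)\in\partial\Psi(u^*)$, and [11, Lem. 3] gives $\mathbb EZ(\xi)=0$.

An *estimator* is a measurable map $\Xi^N\to U$ evaluated at $(\xi^1,\dots,\xi^N)$. To define ours, we fix $r>0$ and a starting point $(c_0,h_0)\in\mathbb H$. Let $w_i$ and $m_i$ be given by (9) with $a=a(\xi^i)$. For $j=0,1,\dots$, we compute

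$$\begin{aligned}
p_j^i&=\operatorname*{arg\,min}_{u\in U}\Big\{J(u,\xi^i)+\Psi(u)+\frac{b_0}{2b_1}\|u-c_j\|^2\Big\},&&i=1,\dots,N,\\
z_j^i&=\big(c_j+\min\{1,w_i^2\}(p_j^i-c_j),\ m_ih_j\big),&&i=1,\dots,N,\\
(c_{j+1},h_{j+1})&=\mathsf M(z_j^1,\dots,z_j^N).
\end{aligned}\tag{14}$$

The height $h_j$ acts as a scale that is learned from the sample. After $T$ iterations, the output is

$$\hat u_T=\frac1{S_T}\sum_{j=0}^{T-1}\frac{c_j}{h_j},\qquad S_T=\sum_{j=0}^{T-1}\frac1{h_j}.$$

If the sequence $(\hat u_T)$ is bounded, we let $\hat u_\infty$ be its asymptotic center, that is, the minimizer of the continuous, $2$-strongly convex function
$$\psi(u)=\limsup_{T\to\infty}\|\hat u_T-u\|^2.$$
Otherwise, we set $\hat u_\infty=0$. All these points are measurable by the fact stated in Section 2. Their construction uses $J$, $\Psi$, $a$, $\nu$ and $r$, but not $\sigma$.

### 4.2 The Tail Bound

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $N\in\mathbb N$, $r>0$ and $L=NI_\nu(r)$.*

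*(a) For each $\mu>0$, with probability at least $1-(4L+1)(\mu+3)\mathrm e^{\mu+2-L}$,*
$$\|\hat u_T-u^*\|\le r\sigma\sqrt{1+3/\mu}+\frac{B_{u^*}(c_0,h_0)}{\sqrt{\lambda T}}\qquad\text{for all }T\in\mathbb N\cup\{\infty\}.$$

*(b) Let $\tilde u$ be the estimator $\hat u_\infty$ computed with $r'=r\,(1+1.55/\sqrt L)^{-1/2}$ in place of $r$. Then*
$$\mathrm{Prob}(\|\tilde u-u^*\|\ge r\sigma)\le\exp\big(-L+6\sqrt L\big).$$

The proof uses two deterministic lemmas. We abbreviate $Z_i=Z(\xi^i)$, $a_i=a(\xi^i)$, $d_j=c_j-u^*$ and $B_j=B_{u^*}(c_j,h_j)$.

The first lemma shows that only the noise at $u^*$ matters. It starts from the standard contraction estimate for stochastic proximal points; see [1, 16].

**Lemma 4.** *If Assumptions 1 and 2 hold, then for every $j\ge0$,*
$$(h_jB_{j+1})^N\le\prod_{i=1}^Nq_i(h_j,d_j).$$

*Proof.* Let $p=p_j^i$. The function $J(\cdot,\xi^i)+\Psi$ is $a_i$-strongly convex. It has the subgradient $(b_0/b_1)(c_j-p)$ at $p$ and the subgradient $Z_i$ at $u^*$. Hence
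$$\big((b_0/b_1)(c_j-p)-Z_i,\ p-u^*\big)\ge a_i\|p-u^*\|^2.$$
We multiply by $b_1$, insert $c_j-p=d_j-(p-u^*)$, and apply the Cauchy–Schwarz inequality. This gives
$$w_i\|p-u^*\|\le\|b_0d_j-b_1Z_i\|.\tag{15}$$

If $w_i\ge1$, then $z_j^i=(p,h_j/w_i^2)$ and
$$h_jB_{u^*}(z_j^i)=m_ih_j^2+w_i^2\|p-u^*\|^2.$$
If $w_i<1$, then $m_i=1$, and convexity of the squared norm gives
$$h_jB_{u^*}(z_j^i)\le h_j^2+(1-w_i^2)\|d_j\|^2+w_i^2\|p-u^*\|^2.$$
In both cases, (15) yields $h_jB_{u^*}(z_j^i)\le q_i(h_j,d_j)$. Lemma 2 completes the proof. ∎

**Lemma 5.** *Let $\varepsilon>0$. Suppose that*
$$B_{j+1}\le B_j-\lambda(\|d_j\|^2-\varepsilon^2)/h_j\qquad\text{for all }j\ge0.\tag{16}$$
*Then $\|\hat u_T-u^*\|\le\varepsilon+B_0/\sqrt{\lambda T}$ for all $T\in\mathbb N\cup\{\infty\}$.*

*Proof.* Let $T$ be finite, and define $D>\varepsilon$ by $D^2=\varepsilon^2+B_0/(\lambda S_T)$. Summing (16) and using $B_T>0$ and convexity, we obtain
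$$\|\hat u_T-u^*\|^2\le\frac1{S_T}\sum_{j<T}\frac{\|d_j\|^2}{h_j}\le D^2.$$
For $j<T$, summing (16) also gives
$$h_j\le B_j\le B_0+\lambda\varepsilon^2S_T=\lambda S_TD^2.$$
Hence $S_T\ge T/(\lambda S_TD^2)$, that is, $DS_T\ge\sqrt{T/\lambda}$. It follows that
$$D-\varepsilon\le\frac{D^2-\varepsilon^2}D=\frac{B_0}{\lambda DS_T}\le\frac{B_0}{\sqrt{\lambda T}}.$$
In particular, $(\hat u_T)$ is bounded and $\psi(u^*)\le\varepsilon^2$. Strong convexity then gives $\|\hat u_\infty-u^*\|^2\le\psi(u^*)-\psi(\hat u_\infty)\le\varepsilon^2$. ∎

*Proof of Theorem 1.* (a) Let $\varepsilon=r\sigma\sqrt{1+3/\mu}$. By (9) and (11),
$$\bar q(h,d)/\varrho=h^2+\|d\|^2-\lambda(\|d\|^2-\varepsilon^2).$$
By Markov's inequality, the supremum in Proposition 1 is at most $\varrho^{-N}=\mathrm e^L$ with the stated probability. On this event, Lemma 4 gives $h_jB_{j+1}\le\bar q(h_j,d_j)/\varrho$ for all $j$. This is (16), so Lemma 5 applies.

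(b) Let $x=\sqrt L$. The assertion is trivial for $x\le6$, so we assume $x>6$. We apply part (a) with $r'$, $\mu=2x$ and $T=\infty$. Since $3/\mu<1.55/x$, the resulting radius is smaller than $r\sigma$.

By Lemma 1(c), the number $L'=NI_\nu(r')$ satisfies $L-2.325\,x\le L'\le L$. The logarithm of the failure probability is therefore at most
$$-L+4.325\,x+2+\ln\big((4x^2+1)(2x+3)\big).$$
The sum of the last two terms is less than $9.7$ at $x=6$, and its derivative is at most $3/x\le1/2$ for $x\ge6$. Hence this sum is at most $1.675\,x$ for all $x\ge6$. ∎

To obtain (8), we choose $r$ with $\alpha^2r^2=\mathrm e^{2L/N}-1$. The value of $L$ in (8) solves $L-6\sqrt L=\ln(1/\delta)$.

## 5 Optimality of the Tail Bounds

We use Le Cam's two-point method. The stationarity conditions (10) are exactly the moment conditions needed for a pair of distributions with Hellinger affinity $\varrho_\nu(r)$. Dualities of this kind between estimators and hardest pairs are known for scalar functionals [8, 19].

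**Theorem 2.** *Let $U\ne\{0\}$ be a real, separable Hilbert space, let $\nu$ be a distribution on $[0,\infty)$ with finite, positive mean, and let $r,\sigma>0$. There exist a quadratic integrand satisfying Assumption 1 with $\Psi=0$, and two distributions $P_+$ and $P_-$ satisfying Assumption 2, with the following property. If $u^*_\pm$ are the corresponding solutions, then for every $N\in\mathbb N$ and every estimator $\hat u$,*
$$\max_\pm P_\pm^N\big(\|\hat u-u_\pm^*\|\ge r\sigma\big)\ge\tfrac12\exp\big(-L-\sqrt{2L}-L/\sqrt N\big),\qquad L=NI_\nu(r).$$

*Proof.* Let $\varepsilon=r\sigma$, and let $\varphi\in U$ be a unit vector. We take $\Xi=\operatorname{supp}\nu\times\{-1,1\}$ and write $\xi=(a,\eta)$. With $w$ and $m$ as in (9), we define
$$\omega=\sqrt{1-m^2},\qquad y(\xi)=\frac{\varepsilon w\omega}{b_1}\,\eta,\qquad J(u,\xi)=\frac a2\|u\|^2-y(\xi)(\varphi,u).$$
Under $P_\pm$, the variable $a$ has distribution $\nu$, and the conditional mean of $\eta$ given $a$ is $\pm\omega$. Both $a$ and $y$ are integrable.

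We verify Assumption 2 for $P_+$; the case of $P_-$ is symmetric. The gradient of $J(\cdot,\xi)$ at $\varepsilon\varphi$ is $Z=X\varphi$, where $X=a\varepsilon-y$. We have
$$b_0+b_1X/\varepsilon=w(1-\eta\omega).$$
Given $a$, the right-hand side has mean $w(1-\omega^2)=m^2w$ and second moment $w^2(1-\omega^2)=m^2w^2$. By (10), its unconditional mean is $b_0$ and its variance is $b_1^2/r^2$. Hence $\mathbb EX=0$ and $\mathbb EX^2=\varepsilon^2/r^2=\sigma^2$. Thus Assumption 2 holds, with $u_\pm^*=\pm\varepsilon\varphi$.

Define $\ell\ge0$ by $\cosh\ell=1/m$. Let $P_0$ be the product of $\nu$ and the uniform distribution on $\{-1,1\}$. Then
$$\mathrm dP_\pm/\mathrm dP_0=1\pm\eta\omega=m\,\mathrm e^{\pm\eta\ell}.$$
By Lemma 1(b), $\mathrm dQ=(m/\varrho)\,\mathrm dP_0$ defines a probability distribution. Under $Q$, the variable $\eta\ell$ is symmetric.

The two events $\{\|\hat u-u_\pm^*\|<\varepsilon\}$ are disjoint. The sum of the two error probabilities is therefore at least
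$$\int\min\{\mathrm dP_+^N,\mathrm dP_-^N\}=\varrho^N\,\mathbb E_{Q^N}\exp\Big(-\Big|\sum_{i=1}^N\eta_i\ell_i\Big|\Big)\ge\varrho^N\exp\Big(-\sqrt{N\,\mathbb E_Q\ell^2}\Big),$$
where we used Jensen's inequality. Since $s\mapsto\cosh\sqrt s$ is convex, we have
$$\cosh\sqrt{\mathbb E_Q\ell^2}\le\mathbb E_Q[1/m]=1/\varrho.$$
Writing $I=I_\nu(r)$, we conclude that
$$\sqrt{\mathbb E_Q\ell^2}\le I+\ln\big(1+\sqrt{1-\mathrm e^{-2I}}\big)\le I+\sqrt{2I}.$$
The assertion follows from $\sqrt N(I+\sqrt{2I})=L/\sqrt N+\sqrt{2L}$. ∎

The same example identifies the best constant in (3). Part (a) below is a short consequence of Pinelis's $\cosh$ method [13] and of the following theorem of Leskelä and Zhukov [10, Thm. 1.1]. If $X$ is real-valued with $\mathbb EX=0$ and $\mathbb E\exp(X^2/K^2)\le2$, then $\mathbb E\mathrm e^{sX}\le\exp(s^2K^2\ln(2)/2)$ for all $s\in\mathbb R$.

**Proposition 2.**

*(a) Under Assumption 1 of [11] and (2), the bound (3) holds with $2$ in place of $3$.*

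*(b) Let $\alpha,\tau,C>0$ and $0<c<2$. There exists $\varepsilon>0$ such that, for all large $N$, no estimator satisfies*
$$\mathrm{Prob}(\|\hat u-u^*\|\ge\varepsilon)\le C\exp\big(-N\alpha^2\varepsilon^2/(c\tau^2)\big)$$
*for all problems in part (a).*

*Proof.* (a) For $x,z\in U$, we have
$$\cosh\|x+z\|\le\cosh\|x\|\,\big(\cosh\|z\|+(v,\operatorname{sgn}z)\sinh\|z\|\big),\qquad v=\tanh(\|x\|)\operatorname{sgn}x.$$
Indeed, for fixed norms, the left-hand side is convex in $(\operatorname{sgn}x,\operatorname{sgn}z)\in[-1,1]$, the right-hand side is affine, and the two agree at the endpoints.

Fix $x$. Given $Z$, let $X=\pm\|Z\|$ with probabilities $(1\pm(v,\operatorname{sgn}Z))/2$. Then $\mathbb EX=(v,\mathbb EZ)=0$. By (2) and Jensen's inequality, the cited theorem applies with $K^2=\tau^2/\ln2$. For $s>0$, we obtain
$$\mathbb E\cosh\|x+sZ\|\le\cosh\|x\|\;\mathbb E\mathrm e^{sX}\le\cosh\|x\|\;\mathrm e^{s^2\tau^2/2}.$$
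By independence and induction, $\mathbb E\cosh(s\|\sum_iZ_i\|)\le\mathrm e^{Ns^2\tau^2/2}$. Moreover, $N\alpha\|u_N^*-u^*\|\le\|\sum_iZ_i\|$ by [11, Lem. 6]. Markov's inequality with $s=\alpha\varepsilon/\tau^2$ gives the assertion.

(b) Choose $\varepsilon>0$ so small that $\sigma=\tau-2\alpha\varepsilon$ is positive and $2\sigma^2>c\tau^2$. We use the example from Theorem 2 with $\nu=\delta_\alpha$ and $r=\varepsilon/\sigma$. It satisfies Assumption 1 of [11]. Since $|y|$ is constant, $y^2=\mathbb Ey^2=\sigma^2+\alpha^2\varepsilon^2$. Hence $\|Z\|\le\alpha\varepsilon+|y|\le\tau$, and (2) holds. Finally,
$$I_\nu(r)\le\frac{\alpha^2\varepsilon^2}{2\sigma^2}<\frac{\alpha^2\varepsilon^2}{c\tau^2},$$
so Theorem 2 contradicts the stated bound for all large $N$. ∎

## 6 Application to Linear-Quadratic Optimal Control

The control problems in [11, Sect. 6] have integrands of the form
$$J(u,\xi)=\tfrac12\|K(\xi)u+g(\xi)\|_H^2+\tfrac\alpha2\|u\|^2,$$
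where $H$ is a separable Hilbert space and $K(\xi):U\to H$ is linear and bounded. Let Assumption 1(a) hold. Suppose that $K$ and $g$ are strongly measurable and that
$$\mathbb E\|K(\xi)\|^4<\infty,\qquad\mathbb E\|g(\xi)\|_H^4<\infty.$$
The objective function is then proper, lower semicontinuous and strongly convex, so $u^*$ exists. The gradient $K(\xi)^*(K(\xi)u^*+g(\xi))+\alpha u^*$ is square integrable, and its mean is $\nabla F(u^*)$. Thus Assumptions 1 and 2 hold with $\nu=\delta_\alpha$, and (8) applies.

This covers the log-normal example in [11, Sect. 6.1], for which (2) fails. There $K(\xi)=\mathrm e^\xi\bar K$ with $\xi$ standard Gaussian, and $g$ is constant.

For $\nu=\delta_\alpha$, the proof of Lemma 1(d) gives
$$b_1/b_0=\alpha r^2,\qquad w_i>1,\qquad m_i=(1+\alpha^2r^2)^{-1/2},\qquad\lambda=\frac{\alpha^2r^2}{1+\alpha^2r^2}.$$
One iteration of (14) consists of $N$ uncoupled deterministic control problems, followed by $N-1$ explicit averaging steps. The parameters used for (8) depend only on the regularization parameter $\alpha$, the sample size and the confidence level. No bound on the gradient's variance at the unknown optimal control is needed.

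## 7 Discussion

Theorems 1 and 2 identify $I_\nu$ as the minimax tail exponent under a variance bound at the solution. For small errors, the exponent depends on $\nu$ only through its mean, by Lemma 1(d). For errors of fixed size, the mean no longer determines it, as (7) shows. In the setting of [11], light tails are useful for SAA, but they do not improve the best leading constant for small errors.

The results have several limitations.

- The bounds agree in the exponent, not up to a constant factor. For moderate $\delta$, the lower-order terms in (8) are substantial.
- The estimator is tuned to one confidence level and uses $\nu$. It solves proximal problems repeatedly for every sample, and Theorem 1(b) concerns the limit of infinitely many iterations. Theorem 1(a) quantifies the effect of stopping early.
- Optimality is meant over the class defined by the total variance $\sigma^2$. Information on the covariance operator or on further curvature of $F$ can lead to better bounds on smaller classes.
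- Under (2), we have found the best constant in (3), but not the exact minimax exponent for each fixed $\varepsilon$.

## References

1. H. Asi and J. C. Duchi, *Stochastic (approximate) proximal point methods: Convergence, optimality, and adaptivity*, SIAM J. Optim., 29 (2019).
2. M. R. Bridson and A. Haefliger, *Metric Spaces of Non-Positive Curvature*, Springer, Berlin, 1999.
3. O. Catoni, *Challenging the empirical mean and empirical variance: A deviation study*, Ann. Inst. Henri Poincaré Probab. Stat., 48 (2012).
4. D. Davis, D. Drusvyatskiy, L. Xiao, and J. Zhang, *From low probability to high confidence in stochastic convex optimization*, J. Mach. Learn. Res., 22 (2021).
5. L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira, *Sub-Gaussian mean estimators*, Ann. Statist., 44 (2016).
6. S. Gupta, S. B. Hopkins, and E. Price, *Beyond Catoni: Sharper rates for heavy-tailed and robust mean estimation*, arXiv:2311.13010.
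7. D. Hsu and S. Sabato, *Loss minimization and parameter estimation with heavy tails*, J. Mach. Learn. Res., 17 (2016).
8. A. Juditsky and A. Nemirovski, *Nonparametric estimation by convex programming*, Ann. Statist., 37 (2009).
9. J. C. H. Lee and P. Valiant, *Optimal sub-Gaussian mean estimation in $\mathbb R$*, in Proc. FOCS 2021.
10. L. Leskelä and M. Zhukov, *Sharp constants relating the sub-Gaussian norm and the sub-Gaussian parameter*, arXiv:2507.05928.
11. J. Milz, *Sample average approximations of strongly convex stochastic programs in Hilbert spaces*, arXiv:2104.05114.
12. S. Minsker, *Geometric median and robust estimation in Banach spaces*, Bernoulli, 21 (2015).
13. I. Pinelis, *Optimum bounds for the distributions of martingales in Banach spaces*, Ann. Probab., 22 (1994).
14. A. Rakhlin and K. Sridharan, *Sequential probability assignment with binary alphabets and large classes of experts*, arXiv:1501.07340.
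15. A. Rakhlin and K. Sridharan, *On equivalence of martingale tail bounds and deterministic regret inequalities*, in Proc. COLT 2017.
16. P. Richtárik, A. Sadiev, and Y. Demidovich, *A unified theory of stochastic proximal point methods without smoothness*, arXiv:2405.15941.
17. K.-T. Sturm, *Probability measures on metric spaces of nonpositive curvature*, Contemp. Math., 338 (2003).
18. B. P. G. van Parys, *A stochastic subgradient method with optimal failure exponent*, arXiv:2609.37425.
19. B. P. G. van Parys and B. Zwart, *Optimal estimators for heavy-tailed mean estimation via convex analysis*, arXiv:2606.27899.
20. H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin, *Sharp high-probability statistical rates for heavy-tailed nonsmooth convex optimization*, arXiv:2610.00260.
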